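# The Exact Regret Exponent of Optimistic Value Iteration for Linear Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vial, Parulekar, Shakkottai and Srikant proposed an algorithm for stochastic shortest path (SSP) with linear function approximation. It plans by iterating an optimistic least-squares Bellman operator. To prove that the iteration stops, they inflate the exploration bonus by $t^{1/3}$, which gives $K^{5/6}$ regret over $K$ episodes. We show that inflation is necessary and that the critical rate is $t^{1/4}$. Below this rate, on one five-state problem with unit costs, the algorithm almost surely reaches a planning step that never ends. At this rate, with high probability, planning always ends and regret is $\tilde O(K^{3/4})$. No nondecreasing anytime bonus schedule achieves a smaller exponent, even with arbitrary damping of the iteration.

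## 1 Introduction

In finite-horizon problems, optimistic least-squares value iteration performs one backup per stage, so convergence is not an issue. Stationary policies call for a fixed point instead. The natural way to find one is to repeat the backup until the Bellman residual is small. However, a least-squares transition estimate can have negative entries, so the usual convergence arguments do not apply.

Vial et al. (2021) analyzed this method for SSP. Their bonus at time $t$ is proportional to an input $\kappa_t$, and $\kappa_t\approx t^\lambda$ gives regret $K^{1/2+\lambda}$ provided the iteration stops. A constant $\kappa_t$ is enough for optimism. They proved that the iteration stops in three cases:

- in general, with $\lambda=1/3$;
- when all stationary policies are proper, with $\lambda=1/4$;
- when the features are orthonormal, with $\lambda=0$.

One might suspect that the larger bonuses are artifacts of the proof. The model is well specified, the exact iteration is monotone and convergent, and the learner collects its own data. We show that the difficulty is real, and that optimistic data collection leads the learner into it.

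**Contributions:** We determine how far each of the three guarantees can be improved.

- *Almost sure non-termination:* In Section 3, we give a five-state instance with a fixed initial state on which the algorithm almost surely hangs, for every $\lambda<1/4$ (Theorem 1). The instance is an arbitrarily small perturbation of one with orthonormal features, so the $\sqrt K$ guarantee for that case is not robust.
- *Regret lower bound:* In Section 4, we show that no step-size rule prevents the failure (Theorem 2). Consequently, every nondecreasing schedule has worst-case regret $\Omega(K^{3/4})$ for infinitely many $K$ (Theorem 3).
- *Matching upper bounds:* In Section 5, we improve the general guarantee from $K^{5/6}$ to $K^{3/4}$ (Theorem 4), and the all-proper guarantee from $K^{3/4}$ to $\sqrt K$ (Theorem 5). Only the input $\kappa_t$ changes.

### 1.1 Related work

**Linear SSP:** The closest work is Vial et al. (2021), which builds on Jin et al. (2020). Chen et al. (2022) obtained $\sqrt K$ regret efficiently by using non-stationary policies, which avoids fixed points. Min et al. (2022) proved an information-theoretic lower bound of order $dB_\star\sqrt K$. Our larger lower bound concerns a particular planning method. We know of no earlier lower bound for this method beyond the information-theoretic one.

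**Infinite-horizon planning:** Moulin and Neu (2023) identified the missing contraction property as the obstacle in Vial et al. (2021). They and Moulin et al. (2025) bypass it in discounted problems by regularization. Diakonikolas (2025) showed that a Halpern-type iteration finds approximate fixed points of mildly expansive maps. Theorem 4 has a similar flavor, but treats the unmodified iteration.

**Divergence examples:** In the examples of Baird (1995) and Tsitsiklis and Van Roy (1996), and the necessary condition of Perdomo et al. (2022), the population iteration is already unstable. Fruit et al. (2018) give a non-convergent example for a span-truncated operator with a known model. In our examples the population iteration converges. The instability comes from sampling noise on the learner's own trajectory.

## 2 Preliminaries

**Notation:** We write $e_i$ for the standard basis vectors, $\|x\|_Y=\sqrt{x^\top Yx}$, and $\Pi_X$ for Euclidean projection onto $X$. For $h:\mathcal S\to\mathbb R$, let $P_{s,a}h=\sum_{s'}P(s'|s,a)h(s')$.

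**SSP:** An instance has finite state and action sets $\mathcal S,\mathcal A$, a kernel $P$, costs $c$, and an absorbing cost-free goal state. Let $J^\star$ be the optimal cost-to-go and $B_\star=\max_sJ^\star(s)$. A stationary policy is proper if it reaches the goal almost surely from every state. Throughout, we impose the two assumptions of Vial et al. (2021).

**Assumption 1.** Some policy is proper, and all costs outside the goal lie in $[c_{\min},1]$, where $c_{\min}>0$.

**Assumption 2.** Outside the goal, $c(s,a)=\phi(s,a)^\top\theta$ and $P(s'|s,a)=\phi(s,a)^\top\mu(s')$, for known $\phi(s,a)\in\mathbb R^d$ with $d\ge2$. Moreover, $\|\phi(s,a)\|_2\le1$, $\|\theta\|_2\le\sqrt d$, and $\|\sum_s\mu(s)h(s)\|_2\le\sqrt d\|h\|_\infty$ for all $h$. Features vanish at the goal.

**The learner:** We recall Algorithm 1 of Vial et al. (2021). Its inputs are $\delta\in(0,1)$ and a *schedule*, meaning a deterministic sequence $\kappa_t\ge1$ that does not depend on $K$. Let $(s_\tau,a_\tau,s'_\tau)$ be the $\tau$-th transition over all episodes and $\phi_\tau=\phi(s_\tau,a_\tau)$. Define

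$$\Lambda_t=I+\sum_{\tau\le t}\phi_\tau\phi_\tau^\top,\qquad L_t=\log\frac{t(B_t+1)\kappa_t}{\delta},\qquad \alpha_t=(B_t+1)\kappa_t\sqrt{L_t}.$$

The *index* of $(s,a)$ at $w\in\mathbb R^d$ is $\phi(s,a)^\top w-\alpha_t\|\phi(s,a)\|_{\Lambda_t^{-1}}$. Let $f_t(s,w)$ be the smallest index at $s$, and call an action attaining it *greedy*. Set

$$g_t(s,w)=\Pi_{[0,B_t]}f_t(s,w),\qquad \hat G_tw=\Lambda_t^{-1}\sum_{\tau\le t}\phi_\tau\big(c(s_\tau,a_\tau)+g_t(s'_\tau,w)\big).$$

Initially $B_0=c_{\min}$ and all indices are zero. At time $t$, the learner does the following.

1. It takes a greedy action for the indices produced by its latest oracle call.
2. It sets $B_t=2B_{t-1}$ if the smallest of those indices at $s'_t$ exceeds $B_{t-1}$. Otherwise $B_t=B_{t-1}$.
3. It calls the oracle for a new $w$ if $t=1$, the episode has ended, $B_t\ne B_{t-1}$, or $\det\Lambda_t$ has at least doubled since the latest call.

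**The oracle:** Starting from $w^0=0$, the oracle computes

$$w^{n+1}=w^n+\gamma_n(\hat G_tw^n-w^n)$$

and returns the first $w^n$ that satisfies

$$\|\hat G_tw^n-w^n\|_{\Lambda_t}\le\alpha_t.\tag{1}$$

*Plain iteration*, $\gamma_n\equiv1$, is Algorithm 2 of Vial et al. (2021). A *step-size rule* is any way of choosing $\gamma_n\in[0,1]$ from the data and the earlier iterates. This includes averaging, diminishing steps, and line search.

**Regret:** $R(K)$ is the total cost of the first $K$ episodes minus the sum of $J^\star$ over their initial states. We run the learner on an infinite sequence of episodes, and say that it *hangs* if some oracle call never returns. If this prevents it from finishing $K$ episodes, we set $R(K)=\infty$.

A vector $w$ is an *optimistic approximate fixed point* (OAFP) if it satisfies (1) and $f_t(\cdot,w)\le J^\star$. Our upper bounds use the following reduction.

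**Fact 1** (Vial et al., 2021, Theorem 1). *Let $B_\star\ge1$ and $9d\le\kappa_t\le\Psi t^\lambda\log(t+1)$ for a fixed $\lambda\in[0,1/2)$. Outside an event of probability $\delta$, if every call returns an OAFP, then*

$$R(K)=\tilde O\Big(B_\star^{\frac32+\lambda}d^{\frac12}\Psi(K/c_{\min})^{\frac12+\lambda}+\big(B_\star^2d\Psi^2c_{\min}^{-1-2\lambda}\big)^{\frac1{1-2\lambda}}\Big).$$

## 3 Almost sure non-termination

The instance $\mathcal M_\epsilon$ has $d=5$, two actions, and four states besides the goal. Every step costs $1$, and every episode starts at $s_0$.

| State | Action | Feature | Next state |
|---|---|---|---|
| $s_0$ | main | $e_1$ | $x$ or $y$, equally likely |
| $s_0$ | detour | $e_3$ | $z$ |
| $x$ | back | $e_2$ | $y$ |
| $x$ | exit | $e_5$ | goal |
| $y$ | either | $e_4$ | $x$ |
| $z$ | either | $\psi=(1-\epsilon)e_1+\epsilon e_2$ | $x$ with probability $(1-\epsilon)/2$, otherwise $y$ |

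Both assumptions hold, with $\theta=(1,\dots,1)$ and $\mu_i(\cdot)$ the next-state distribution of $e_i$. Also, $B_\star=(5+\epsilon)/2$.

**Theorem 1** (Non-termination). *Let $\epsilon\in(0,1/20]$. Suppose $\kappa_t$ is nondecreasing, $\kappa_t/t$ is nonincreasing, and $\kappa_t=o(t^{1/4}/\log t)$. Then the learner with plain iteration hangs on $\mathcal M_\epsilon$ with probability one.*

The theorem covers $\kappa_t=\Psi t^\lambda$ for every $\Psi\ge1$ and $\lambda\in[0,1/4)$. When $\epsilon=0$, all features are basis vectors, and Theorem 4 of Vial et al. (2021) gives $\tilde O(\sqrt K)$ regret with $\kappa_t=9d$. That same algorithm almost surely hangs for every small $\epsilon>0$.

*Proof sketch.* The proof is in Appendix B. Optimism sends the learner through $z$ about $\alpha_t^2$ times. Noise in these samples gives the impossible transition $(x,\text{back})\to x$ an estimated probability $-q$, and there are long stretches in which $q\gtrsim1/\alpha_t$. The values $x_n=g_t(x,w^n)$ then approximately follow

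$$x_{n+1}=\Pi_{[0,1]}\big(b+x_{n-1}-q(x_n-x_{n-1})\big),$$

where $b$ is the cost of the loop $x\to y\to x$ net of bonuses. The last term amplifies oscillations of period two.

The oracle can return with exit greedy only if $b\gtrsim1/(\alpha_t\log\alpha_t)$. It can return with back greedy only if $b\lesssim\alpha_t/\sqrt t+\alpha_t^{-2}$. Under our assumption on $\kappa_t$, a gap separates these ranges. While the learner avoids the loop, the loop's bonus grows and $b$ drifts down in steps too small to cross the gap. Some call therefore lands inside it.

**Remark 1** (No tuning). The bad range of $b$ shrinks to a point as $t\to\infty$. Even so, the instance does not depend on the schedule or the time. The bonus of an unused loop keeps growing until it matches the loop's cost, so the learner moves toward the bad range by itself.

## 4 Regret lower bound

Averaging is the standard remedy for oscillations of period two. Our second instance, $\mathcal N$, defeats every step-size rule. It has $d=5$, unit costs, and seven states besides the goal. In the table, $i\in\{1,2\}$.

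| State | Action | Feature | Next state |
|---|---|---|---|
| $x_i$ | stay | $e_i$ | $x_i$ |
| $x_i$ | exit | $e_5$ | goal |
| $y_i$ | either | $e_{i+2}$ | $x_{3-i}$ or goal, equally likely |
| $z_i$ | either | $\psi_i=(e_i+e_{i+2})/2$ | $x_i$, $x_{3-i}$, goal with probabilities $\frac12,\frac14,\frac14$ |
| $o$ | either | $e_5$ | goal |

The assumptions hold as before, and $B_\star=7/4$. We now let the initial state vary, as the model of Vial et al. (2021) permits. In return, we need no regularity of the schedule.

**Theorem 2** (Any step sizes). *For every schedule with $\kappa_t=o(t^{1/4}/\sqrt{\log t})$ and every step-size rule, there is a deterministic sequence of initial states for which the learner hangs on $\mathcal N$ with probability one.*

*Proof sketch.* The proof is in Appendix C. We arrange for both self-loops to have net cost $O(1/\alpha_t)$ at the same time. With constant probability, the noise makes the pair of values at $x_1,x_2$ spiral outward. Clipping confines the pair to a square, where it circulates with residual of order $1/\alpha_t$. Smaller steps slow the motion but leave the residual unchanged. The test (1) requires a residual of $o(1/\alpha_t)$.

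Larger bonuses cause excess exploration, and combining the two effects gives our lower bound. Let $\mathfrak I$ be the class of instances with $d=5$, two actions, at most eight states, $c_{\min}\ge1/2$, $B_\star\in[1,2]$, and a deterministic sequence of initial states.

**Theorem 3** (Lower bound). *For every $\delta$, nondecreasing schedule, and step-size rule, there is $c_0>0$ such that*

$$\limsup_{K\to\infty}\ \sup_{\mathfrak I}\ \mathbb P\big(R(K)\ge c_0K^{3/4}\big)=1.$$

## 5 Matching upper bounds

Plain iteration attains the exponent in Theorem 3. Below, $C$ is an absolute constant fixed in Appendix D, which contains both proofs.

**Theorem 4** (General case). *Let $B_\star\ge1$ and $\kappa_t=Cd^{3/2}t^{1/4}$, and use plain iteration. With probability at least $1-2\delta$, every call returns an OAFP within $O(t^{1/4})$ iterations, and*

$$R(K)=\tilde O\big(B_\star^{7/4}d^2(K/c_{\min})^{3/4}+B_\star^4d^8c_{\min}^{-3}\big).$$

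The earlier bound was $\tilde O(B_\star^{11/6}d^{3/2}(K/c_{\min})^{5/6}+B_\star^6d^9c_{\min}^{-5})$. Ours is never larger, up to constants and logarithms. Indeed, our first term is at most their first term if $B_\star K/c_{\min}\ge d^6$, and at most their second term otherwise.

*Proof sketch.* Vial et al. (2021) compare the empirical and exact iterations, paying an error of order $1/\kappa_t$ at every step. We follow the increments of the empirical iteration instead. The noise in each increment is proportional to the previous increment, so the loss of monotonicity is of order $V/\kappa_t$, where $V$ is the total movement so far. Conversely, a bounded and nearly monotone iteration of rank $d$ has small total movement. Together these facts keep $V$ bounded for order $\kappa_t$ steps. Some increment is then $O(1/\kappa_t)$, which passes (1) when $\sqrt t/\kappa_t\lesssim\kappa_t$.

Both counterexamples contain an improper policy. Without one, a constant schedule is enough.

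**Theorem 5** (All proper). *Let $B_\star\ge1$, and suppose every stationary policy reaches the goal from every state within $H$ steps in expectation. Use plain iteration with $\kappa_t=CdH$. With probability at least $1-2\delta$, every call returns an OAFP within $O(H\log(t+1))$ iterations, and*

$$R(K)=\tilde O\Big(H\sqrt{B_\star^3d^3K/c_{\min}}+H^2B_\star^2d^3/c_{\min}\Big).$$

Like the earlier $K^{3/4}$ bound for this case, Theorem 5 uses prior knowledge of how fast policies terminate. Our parameter $H$ differs from their contraction parameters, and the improvement we claim is in the exponent of $K$.

## 6 Conclusion

Over all nondecreasing anytime schedules and all step-size rules, the best worst-case regret exponent of this learner is exactly $3/4$. The gap to $\sqrt K$ therefore cannot be closed by sharper analysis or by damping.

The lower bounds are asymptotic, and we do not estimate when the first hang occurs. They concern iterations started at zero and stopped by (1). They do not cover warm starts, schedules tuned to a known $K$, or other oracles.

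## A Proof preliminaries

We omit the subscript $t$ when it is clear. Let $n_i$ count the uses of $e_i$, and let $\sigma_i=\alpha\|e_i\|_{\Lambda^{-1}}$ be its bonus. A feature $\varphi$ used $k$ times has $\|\varphi\|_{\Lambda^{-1}}\le k^{-1/2}$. By Cauchy–Schwarz, an oracle output $w$ satisfies

$$|(\hat Gw-w)_i|\le\sigma_i.\tag{2}$$

Write $\hat Gw=\hat\theta+\sum_s\hat\mu(s)g(s,w)$, where $\hat\theta=(I-\Lambda^{-1})\theta$ and $\hat\mu(s)=\Lambda^{-1}\sum_\tau\phi_\tau\mathbf 1(s'_\tau=s)$. Define $Uw=\theta+\sum_s\mu(s)g(s,w)$ and $E=\hat G-U$. Since $\sum_\tau\phi_\tau\phi_\tau^\top=\Lambda-I$, every $h$ satisfies

$$\sum_s(\hat\mu(s)-\mu(s))h(s)=\Lambda^{-1}\Big(\sum_\tau\phi_\tau\big(h(s'_\tau)-P_{s_\tau,a_\tau}h\big)-\sum_s\mu(s)h(s)\Big).\tag{3}$$

For the lower bounds, we draw in advance an i.i.d. *tape* of next states for each distinct feature vector. The $k$-th use of a feature reads the $k$-th entry of its tape.

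**Claim 1** (Small noise). *Fix an instance. For almost all tapes, $\sup_w\|E_tw\|_{\Lambda_t}=o(\alpha_t)$, uniformly over the choices of actions and initial states. Hence there is $t_0$, independent of those choices, such that every output $w$ at a time $t\ge t_0$ satisfies*

$$\operatorname{index}(s,a)\ge c(s,a)+P_{s,a}g(\cdot,w)-3\alpha\|\phi(s,a)\|_{\Lambda^{-1}}.\tag{4}$$

*Proof.* In (3), let $h$ be the indicator of a state, and group the sum by feature. By the law of the iterated logarithm, a feature used $k\le t$ times contributes $k^{-1/2}O(\sqrt{k\log\log t})$ in the norm $\|\cdot\|_{\Lambda^{-1}}$. There are finitely many states and features, so $\|Ew\|_\Lambda=O((B_t+1)\sqrt{\log\log t})=o(\alpha_t)$. For (4), the residual, the noise, and the bonus each cost at most $\alpha\|\phi(s,a)\|_{\Lambda^{-1}}$. ∎

**Claim 2** (Between calls). *After a call at time $t$, the feature $e_i$ is used at most $1+\|e_i\|_{\Lambda_t^{-1}}^{-2}\le1+(\Lambda_t)_{ii}$ times before the next call.*

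*Proof.* Using it $k$ times multiplies the determinant by at least $1+k\|e_i\|^2_{\Lambda_t^{-1}}$. ∎

## B Proof of Theorem 1

### B.1 A scalar recursion

**Lemma 1** (Oscillation). *Let $0<q/2\le p\le q\le1/4$, $M\in[3/4,1]$, and $b\le q/(20\log(1/q))$. If $x_0=x_1=0$ and*

$$x_{n+1}=\Pi_{[0,M]}\big(b+(1+p)x_{n-1}-qx_n\big)\qquad(n\ge1),\tag{5}$$

*then $x_n\le1/4$ for every odd $n$.*

*Proof.* If $b\le0$, the sequence is zero, so assume $b>0$. The right side of (5) is nondecreasing in $x_{n-1}$ and nonincreasing in $x_n$. Starting from $x_0\ge x_1\le x_2$, induction shows that each odd term is at most both of its neighbors. Let $D_k=x_{2k}-x_{2k-1}\ge0$, so $D_1=b$. Since $p\le q$,

$$x_{2k+1}\le\max\{0,\ x_{2k-1}+b-qD_k\}.\tag{6}$$

We also have

$$x_{2k+1}\le\tfrac14\quad\Longrightarrow\quad D_{k+1}\ge\min\{(1+p)D_k,\tfrac12\}.\tag{7}$$

This is clear if $x_{2k+2}=M$. Otherwise, $x_{2k+2}\ge b+(1+p)x_{2k}-qx_{2k+1}$. If $x_{2k+1}=0$, this gives $D_{k+1}\ge(1+p)x_{2k}\ge(1+p)D_k$. If $x_{2k+1}>0$, that term was not clipped, and subtraction gives $D_{k+1}\ge(1+p)D_k+q(x_{2k}-x_{2k+1})$. This proves (7).

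Let $k_0=\lceil\log(1/q)/\log(1+p)\rceil\le4\log(1/q)/q$, so $bk_0\le1/4$. We prove by induction that

$$D_k\ge\min\{b(1+p)^{k-1},\tfrac12\},\qquad x_{2k-1}\le b\min\{k-1,k_0\}.$$

Both bounds hold for $k=1$. Suppose they hold for $k$. If $k>k_0$, the first gives $qD_k\ge b$. In all cases, (6) yields $x_{2k+1}\le b\min\{k,k_0\}\le1/4$, and (7) completes the step. ∎

### B.2 Visit counts

Let $m$ count the uses of $\psi$, so $n_3-1\le m\le n_3$. Let $S_k$ be $k(1-\epsilon)/2$ minus the number of $x$'s among the first $k$ entries of the tape of $\psi$. This is a centered random walk whose steps have variance in $(0,1/4]$.

**Claim 3** (Favorable stretches). *Almost surely, for every integer $W\ge2$, there are infinitely many $k$ such that $S_j\ge\sqrt j$ for all $j\in[k,Wk]$.*

*Proof.* It suffices that $S_k\ge2\sqrt{Wk}$ and $\max_{k\le j\le Wk}|S_j-S_k|\le\sqrt{Wk}$. These events are independent. Their probabilities are bounded away from zero for large $k$, by the central limit theorem and Kolmogorov's inequality. So the stated property holds for infinitely many $k$ with positive probability. The Hewitt–Savage law makes this probability one. ∎

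Fix tapes that satisfy the law of the iterated logarithm and Claims 1 and 3. **Suppose, for a contradiction, that the learner never hangs.** Implicit constants may depend on the tapes, the schedule, $\delta$, and $\epsilon$. A call is *late* if its time is sufficiently large.

**Claim 4** (Bounded iterates). *Every iterate satisfies $w_5\le1$, $w_4\le2$, $\psi^\top w\le3$, $w_3\le4$, and $|w_1|\le7$. Consequently, $B_t\le4$.*

*Proof.* Coordinates $3,4,5$ are shrunken averages of their regression targets. Thus $w_5\le1$, which gives $g(x,w)\le1$. In turn, $w_4\le2$ and $g(y,w)\le2$ for all iterates.

After a backup, the first two coordinates therefore minimize

$$(1+n_1)(w_1-r_1)^2+(1+n_2)(w_2-r_2)^2+m(\psi^\top w-r_0)^2$$

for some $r_0,r_1,r_2\in[0,3]$. With $D=\operatorname{diag}(1+n_1,1+n_2)$ and $r=(r_1,r_2)$, the minimizer is

$$r+\vartheta\,(r_0-\psi^\top r)\frac{D^{-1}\psi}{\psi^\top D^{-1}\psi},\qquad \vartheta=\frac{m\psi^\top D^{-1}\psi}{1+m\psi^\top D^{-1}\psi}\in[0,1).$$

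Hence $\psi^\top w\in[0,3]$ and $|w_1|\le3+3/(1-\epsilon)\le7$. It follows that $g(z,w)\le3$ and $w_3\le4$. No transition enters $s_0$, so the doubling test only sees values at most $3$. ∎

Thus $B_t$ eventually equals a constant $B$. The assumptions on $\kappa_t$ imply that $\alpha_t$ increases to infinity, $\alpha_{t+1}/\alpha_t=1+O(1/t)$, and $\alpha_t^2=o(\sqrt t/\log t)$. In particular,

$$\xi:=\alpha/\sqrt t+\alpha^{-2}=o\big(1/(\alpha\log\alpha)\big).\tag{8}$$

**Lemma 2** (Counts). *For large $t$, we have $m\le40\alpha^2$, $m=\Omega(\alpha^2)$, $n_2=O(\alpha^2)$, and $n_1,n_4,n_5=\Theta(t)$. Moreover, $B\ge2$.*

*Proof.* Write $f(s)$ and $g(s)$ for the values at the output of a late call.

*Upper bound on $m$.* Suppose the call ends an episode and the learner then takes the detour. Let $\bar g=(g(x)+g(y))/2$. The index of main is at most $7-\sigma_1$ by Claim 4. It is also at most $1+\bar g+o(1)\sigma_1$, by (2) and Claim 1. Hence it is at most $1+\bar g+o(1)$.

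Arrival at $z$ does not double $B$, so $g(z)\ge f(z)$. Applying (4) twice shows that the index of detour is at least $2+\bar g-\epsilon/2-6\alpha/\sqrt m$. Therefore $6\alpha/\sqrt m\ge39/40-o(1)$. Each detour increases $m$ by one and $\alpha_t$ increases to infinity, so $m\le40\alpha^2$ for all large $t$.

*Upper bound on $n_2$.* Suppose back is greedy. Since $f(x)\le1\le B$, (4) gives

$$g(x)\ge1+g(y)-3\sigma_2,\qquad g(y)\ge\min\{B,1+g(x)-3\sigma_4\}\ge g(x)-3\sigma_4.$$

So $\sigma_2+\sigma_4\ge1/3$. Since $n_4\ge n_2-1$, this forces $n_2\le36\alpha^2$ at the call. By Claim 2, at most $2+n_2+\epsilon^2m=O(\alpha^2)$ further uses precede the next call.

*Frequent features.* We have $t=m+\sum_in_i$, $n_4\le n_1+n_2+m$, and $|n_5-n_1-n_3|\le1$. As $\alpha^2=o(t)$, these give $n_1,n_5=\Theta(t)$. Asymptotically half the uses of $e_1$ lead to $y$, so $n_4=\Theta(t)$ too.

*Lower bound on $m$.* If main is greedy, Claim 4 gives $-7-o(1)\le4-\alpha/\sqrt{1+n_3}$, so $m=\Omega(\alpha^2)$ at that call. The last use of main before time $t$ occurs at a time $\Omega(t)$, when $\alpha$ is already $\Omega(\alpha_t)$.

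*Lower bound on $B$.* By time $t$, $\Theta(t)$ episodes have begun with $s_0\to y$. Only $O(\alpha^2+\log t)$ episodes contain a back action or a call before their end. So infinitely many episodes follow $s_0\to y\to x\to\text{goal}$ under a single output. For such outputs exit is greedy, and (4) gives $g(x)\ge1-o(1)$ and $f(y)\ge2-o(1)$. Arrival at $y$ does not double $B$, so $B\ge2$. ∎

### B.3 The iteration at a late call

Let $\ell=\Lambda_{22}=1+n_2+\epsilon^2m=\Theta(\alpha^2)$. The only nonzero off-diagonal entries of $\Lambda$ are $\Lambda_{12}=\Lambda_{21}=O(\alpha^2)$, and $\Lambda_{11}=\Theta(t)$. Since $\alpha^4=o(t)$,

$$(\Lambda^{-1})_{22}=\frac1{\ell-o(1)},\qquad(\Lambda^{-1})_{11},\ (\Lambda^{-1})_{12}=O(1/t).$$

It follows that $\sigma_1,\sigma_4,\sigma_5=O(\xi)$, that $\sigma_2=\alpha/\sqrt\ell+O(\alpha^{-2})$, and that $1-O(\alpha^{-2})\le\hat\theta_2\le1$.

Set $q=-\hat\mu_2(x)$. In (3), the tape of $e_1$ contributes $O(\sqrt{\log\log t/t})=O(\alpha^{-2})$ to coordinates $1$ and $2$. Therefore

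$$q=\epsilon S_m/\ell+O(\alpha^{-2})=o(1),\qquad\hat\mu_1(x),\ \hat\mu_1(y)=\tfrac12+o(1).\tag{9}$$

Every use of $e_1,e_2,\psi$ costs $1$ and leads to $x$ or $y$, so $\hat\mu_2(y)=\hat\theta_2+q$.

Let $x_n=g(x,w^n)$, $y_n=g(y,w^n)$, and $r=n_4/(n_4+1)$. We have $x_0=y_0=0$. Since $B\ge2$, no clipping occurs at $y$ after the first backup, and

$$y_{n+1}=r(1+x_n)-\sigma_4.$$

At $w^{n+1}$, exit has index $M=n_5/(n_5+1)-\sigma_5=1-o(1)$, and back has index $\hat\theta_2+(\hat\theta_2+q)y_n-qx_n-\sigma_2$. Thus (5) holds exactly, with

$$1+p=r(\hat\theta_2+q),\qquad b=\hat\theta_2+(\hat\theta_2+q)(r-\sigma_4)-\sigma_2.$$

These coefficients satisfy

$$0\le q-p=O(\alpha^{-2}),\qquad b=\bar b_t+O(\xi),\qquad\text{where }\ \bar b_t:=2+\frac{\epsilon S_m}\ell-\frac\alpha{\sqrt\ell}.\tag{10}$$

If $b\le1/2$, then $\hat\theta_2-\sigma_2<0$, so $x_1=0$.

Say that a call is *favorable* if $S_m\ge\sqrt m$.

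**Lemma 3** (Gap). *There is $c_1>0$ such that the following hold at every late favorable call. If back is greedy at the output, then $\bar b_t\le O(\xi)$. If exit is greedy, then $\bar b_t\ge c_1/(\alpha\log\alpha)$.*

*Proof.* Let $w^n$ be the output, and apply (2). Coordinate $5$ excludes $n=0$. Coordinate $4$ gives $|x_n-x_{n-1}|=O(\xi)$. Coordinate $1$ and (9) then give $|y_n-y_{n-1}|=O(\xi)$. This excludes $n=1$ and shows that $|x_{n-1}-x_{n-2}|=O(\xi)$.

If back is greedy, its index is at most $x_n$. Hence

$$x_n\ge b+(1+p)x_{n-2}-qx_{n-1}\ge b+x_n-O(\xi),$$

which proves the first statement.

If exit is greedy, then $x_n=M$, so both $x_n$ and $x_{n-1}$ exceed $1/4$. At a favorable call, (9) and (10) give $q=\Omega(1/\alpha)$ and $p\ge q/2$. Lemma 1 therefore forces $b>q/(20\log(1/q))=\Omega(1/(\alpha\log\alpha))$. Now use (8) and (10). ∎

### B.4 Completing the proof

In one time step, $S_m$ and $\ell$ change by at most $1$, and $\alpha$ changes by a factor $1+O(1/t)$. So $\bar b_t$ changes by $O(\alpha^{-2})$.

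Suppose exit is greedy at a late favorable call. By Lemma 3 and (8), back is not greedy, so the next call occurs within four steps. If that call is favorable, $\bar b_t$ is still too large for back to be greedy. Thus, within a run of late favorable calls, once exit is greedy it remains the only greedy action at $x$.

Fix a large $W$, and then take a large $k$ from Claim 3. Let $t_1$ and $t_2$ be the first times at which $m=k$ and $m=Wk$. All calls in $[t_1,t_2]$ are favorable. The constants below do not depend on $W$ or $k$.

Since $n_5=\Theta(t)$, two exits occur after $t_1$ and by time $O(t_1)$. The second is chosen by a call at some time $t'$ with $t_1<t'=O(t_1)$. By Lemma 2, both $m$ and $n_2$ are $O(k)$ at time $t'$. In particular, $t'<t_2$ when $W$ is large.

Back is never used in $(t',t_2]$. At time $t_2$, Lemma 2 gives $\alpha^2\ge Wk/40$ and $\epsilon^2m\le\alpha^2/10$. Hence, for large $W$,

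$$\ell\le O(k)+\alpha^2/10\le\alpha^2/9,\qquad\text{so}\qquad\bar b_{t_2}\le-1+o(1).$$

But a call within four steps before $t_2$ had exit greedy, and so had $\bar b_t>0$. This is a contradiction. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

On $\mathcal N$, every iterate has $w_5\le1$, and transitions lead only to $x_1$, $x_2$, or the goal. So $B_t\equiv1$. The sequence $\alpha_t$ is therefore deterministic, tends to infinity, and is $o(t^{1/4})$.

Suppose stay is greedy at $x_i$ after a call at time $t\ge t_0$. Then (4) gives $g(x_i)\ge1+g(x_i)-3\sigma_i$, so

$$\sigma_i\ge1/3.\tag{11}$$

Hence $n_i\le9\alpha_t^2$, and Claim 2 allows at most $1+9\alpha_t^2$ further uses before the next call. Calls before $t_0$ account for $O(1)$ uses, also by Claim 2. The number of stay actions by time $t$ is thus $O(\max_{j\le t}\alpha_j^2)=o(t)$, uniformly over the initial states. In particular, every episode ends unless the learner hangs.

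**A block of initial states.** Set

$$A=\begin{pmatrix}1&-3\\3&1\end{pmatrix},\qquad v^\star=(\tfrac12,\tfrac12),\qquad\zeta=-Av^\star=(1,-2).$$

Given a large integer $T$, let $\bar\alpha=\alpha_T$, and let $T'$ be the largest $t$ with $\max_{j\le t}\alpha_j\le\bar\alpha/10$. Then $T'<T$ and $T'\to\infty$ as $T\to\infty$. Also,

$$\bar\alpha<10\alpha_{T'+1}=o(T'^{1/4}).\tag{12}$$

Let $m_i=\lceil4(\bar\alpha+\zeta_i)^2\rceil$. The *$T$-block* consists of $\lfloor T'/10\rfloor$ rounds, followed by $T$ episodes from $o$. Round $j$ has one episode from each of $y_1,y_2,o$, and one from each $z_i$ with $j\le m_i$.

**Lemma 4** (One block). *There is an absolute constant $p_0>0$ with the following property. After any fixed history of finitely many completed episodes, the conditional probability of hanging during the $T$-block has lower limit at least $2p_0$ as $T\to\infty$.*

The theorem follows from this lemma. Given any finite sequence of initial states, Fatou's lemma provides a $T$ such that appending the $T$-block multiplies the probability of not having hung by at most $1-p_0$. Repeating this defines the required infinite sequence.

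*Proof of Lemma 4.* Draw fresh tapes for the block, and fix them in the almost sure event of Claim 1. The fixed history adds only $O(1)$ to each count. Implicit constants may depend on the history and tapes, but not on $T$. Assume that the learner has not hung before time $T$.

**The data at time $T$.** A round has at most nine actions other than stay. So for large $t$, at least $\min\{t/10,\lfloor T'/10\rfloor\}$ rounds are complete by time $t$. For large $T$, we have $\bar\alpha^2\le m_i\le\lfloor T'/10\rfloor$. Since $e_i=2\psi_i-e_{i+2}$,

$$\sigma_i\le\frac{3\alpha_t}{\sqrt{\min\{t/10,m_i\}}}<\frac13\qquad(t_1\le t\le T'),$$

where $t_1\ge t_0$ does not depend on $T$. By (11) and Claim 2, stay is used only $O(1)$ times up to $T'$. The rounds therefore finish by time $0.9T'+O(1)<T'$. Time $T$ ends an episode from $o$, and the oracle is called.

At this call, $\Lambda$ has blocks $\{1,3\},\{2,4\},\{5\}$. For $i=1,2$,

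$$\Lambda_{ii}=(\bar\alpha+\zeta_i)^2+O(1),\quad\Lambda_{i,i+2}=O(\bar\alpha^2),\quad\Lambda_{i+2,i+2}=\Theta(T'),\quad\Lambda_{55}=\Omega(T').$$

By (12), $(\Lambda^{-1})_{ii}=1/((\bar\alpha+\zeta_i)^2+O(1))$ for $i=1,2$, and all other entries of $\Lambda^{-1}$ are $O(1/T')$. Every coordinate of $\hat\theta$ is thus $1+O(\bar\alpha^{-2})$, and

$$\hat\theta_i-\sigma_i=\frac{\zeta_i+o(1)}{\bar\alpha}\quad(i=1,2),\qquad\sigma_3,\sigma_4,\sigma_5=o(1/\bar\alpha).$$

Let $2\bar\alpha Z_{ij}$ be the number of $x_j$'s among the first $m_i$ entries of the tape of $\psi_i$, minus its expectation. By (3) and the law of the iterated logarithm,

$$\hat\mu_i(x_j)=\mathbf 1(i=j)+\frac{Z_{ij}+o(1)}{\bar\alpha},\qquad\hat\mu_{i+2}(x_j)=\tfrac12\mathbf 1(i\ne j)+o(1),\qquad\hat\mu_5(x_j)=0.$$

The rows of $Z$ are independent. Each comes from a distribution with three outcomes of positive probability, so $Z$ converges in law to a nondegenerate Gaussian on $\mathbb R^{2\times2}$. Define $2p_0>0$ as the limiting probability that $\|Z-A\|_{\rm op}\le1/20$.

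It suffices to show that, for our fixed tapes and all large $T$, this event prevents the call from returning. On the event, define $F:[0,1]^2\to\mathbb R^2$ by

$$F_i(v)=\bar\alpha\Big(\hat\theta_i-\sigma_i+\sum_j\hat\mu_i(x_j)v_j-v_i\Big).$$

Then $F(v)=\zeta+Zv+o(1)$, so

$$\|F(v)-A(v-v^\star)\|_2\le1/10.\tag{13}$$

**The iterates avoid the center.** Let $g^n_i=g(x_i,w^n)$ and $\Gamma_n=\prod_{k<n}(1-\gamma_k)$. By induction,

$$w^n=(1-\Gamma_n)\hat\theta+\sum_j\hat\mu(x_j)v^n_j,\qquad v^0=0,\qquad v^{n+1}=v^n+\gamma_n(g^n-v^n)\in[0,1]^2.$$

At $w^n$, stay has index $v_i^n+F_i(v^n)/\bar\alpha-\Gamma_n\hat\theta_i$, and exit has index $(1-\Gamma_n)\hat\theta_5-\sigma_5$. Uniformly in $n$, we obtain $g_i^n\le v_i^n+O(1/\bar\alpha)$ and

$$g^n=\Pi_{[0,1]^2}\big(v^n+F(v^n)/\bar\alpha\big)+O(\Gamma_n)+o(1/\bar\alpha).\tag{14}$$

We claim that $u^n=v^n-v^\star$ always satisfies $\|u^n\|_2\ge1/4$. Up to and including the first $n$ with $\Gamma_n\le\bar\alpha^{-2}$, we have $\sum_{k<n}\gamma_k\le2\log\bar\alpha+1$. So $v^n=o(1)$ and the claim holds. If there is no such $n$, this covers every iterate.

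From that point on, (14) shows that each step has length $O(1/\bar\alpha)$. A step from $\|u^n\|_2\ge1/3$ therefore preserves the claim. If $1/4\le\|u^n\|_2\le1/3$, the projection in (14) is inactive. Since $u^\top Au=\|u\|_2^2$, (13) gives

$$\bar\alpha\,(u^n)^\top(g^n-v^n)\ge\|u^n\|_2^2-\|u^n\|_2/10-o(1)>0.$$

Thus $\|u^{n+1}\|_2\ge\|u^n\|_2$ for every $\gamma_n\ge0$, and the claim follows.

**No iterate passes the test.** The residual is

$$\hat Gw^n-w^n=\Gamma_n\hat\theta+\sum_j\hat\mu(x_j)(g_j^n-v_j^n).$$

Suppose (2) holds. Coordinate $5$ gives $\Gamma_n=o(1/\bar\alpha)$, and coordinates $3,4$ then give $g^n-v^n=o(1/\bar\alpha)$. Dropping the superscript $n$, (14) yields

$$\Pi_{[0,1]^2}\big(v+F(v)/\bar\alpha\big)-v=o(1/\bar\alpha).\tag{15}$$

Quarter turns about $v^\star$ preserve the square, and their linear parts commute with $A$. So in using (13) we may assume $u_1,u_2\ge0$.

- If $u_2\le1/4$, then $(Au)_2=3u_1+u_2\ge\|u\|_2\ge1/4$. Hence $F_2(v)\ge3/20$, while $v_2\le3/4$.
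- If $u_2>1/4$, then $(Au)_1=u_1-3u_2<-1/4$. Hence $F_1(v)\le-3/20$, while $v_1\ge1/2$.

In either case, one coordinate of the left side of (15) has magnitude at least $3/(20\bar\alpha)$. This is a contradiction. ∎

### C.2 Proof of Theorem 3

If $\kappa_t=o(t^{1/4}/\sqrt{\log t})$, Theorem 2 gives $\mathbb P(R(K)=\infty)\to1$ on $\mathcal N$. Otherwise, there is $c_2>0$ such that $\kappa_k\sqrt{\log k}\ge c_2k^{1/4}$ for infinitely many $k$. Take a large such $k$, and set $K=2k$ and $\Delta=c_2k^{-1/4}/2\le1/2$.

Let every episode start in a state whose two actions have features $e_1,e_2$ and costs $1,1-\Delta$. Both actions lead to the goal. Add an unused state of cost $1$ leading to the goal, so that $B_\star=1$, and pad the features to $d=5$. Here $\hat G_t$ is constant, so every iterate equals $\vartheta\hat\theta$ for some $\vartheta\in[0,1]$.

Suppose the learner completes $K$ episodes and uses the costlier action at most $k/4$ times. At each call with $k\le t<2k$, we have $n_1\le k/4$ and $n_2\ge3k/4$. Since $\kappa_t$ is nondecreasing, $\alpha_t\ge c_2k^{1/4}$. For large $k$,

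$$\hat\theta_1-\hat\theta_2=\frac{n_1}{n_1+1}-\frac{(1-\Delta)n_2}{n_2+1}\le\Delta,\qquad\sigma_1-\sigma_2\ge\frac{0.8\,\alpha_t}{\sqrt k}>\Delta.$$

The learner then takes the costlier action in all of the last $k$ episodes, a contradiction. So $R(K)\ge k\Delta/4=c_2k^{3/4}/8$ with probability one. ∎

## D Proofs of Theorems 4 and 5

### D.1 Concentration of increments

We use Theorem 1 of Abbasi-Yadkori et al. (2011) in the following form. For a fixed $h:\mathcal S\to\mathbb R$, with probability at least $1-\delta'$, for all $t$,

$$\Big\|\sum_{\tau\le t}\phi_\tau\big(h(s'_\tau)-P_{s_\tau,a_\tau}h\big)\Big\|^2_{\Lambda_t^{-1}}\le\|h\|_\infty^2\big(\log\det\Lambda_t+2\log(1/\delta')\big).\tag{16}$$

The next lemma applies the covering argument of Jin et al. (2020) to differences of value functions. Such differences also appear in variance-aware analyses (He et al., 2023).

**Lemma 5** (Increments). *Let $\kappa_t\ge d$. There is an absolute constant $C_0\ge1$ such that, with probability at least $1-\delta$, for all $t$ and all $w,w'$ of Euclidean norm at most $\sqrt t(B_t+1)$,*

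$$\|E_tw-E_tw'\|_{\Lambda_t}\le C_0d\sqrt{L_t}\,\big(\|g_t(\cdot,w)-g_t(\cdot,w')\|_\infty+1/t\big).$$

*Proof.* Fix $t$ and one of the at most $t+1$ possible values $B$ of $B_t$. This determines $\alpha_t$ and $L_t$. The functions $g_t(\cdot,w)$ lie in the deterministic class

$$s\mapsto\Pi_{[0,B]}\min_a\big(\phi(s,a)^\top w-\|\phi(s,a)\|_Y\big),\qquad\|w\|_2\le\sqrt t(B+1),\quad0\preceq Y\preceq\alpha_t^2I.$$

Two members differ in sup norm by at most $\|w-w'\|_2+\|Y-Y'\|_F^{1/2}$. Covering the parameters gives a $t^{-2}$-net $\mathcal C$ with $\log|\mathcal C|=O(d^2L_t)$.

Apply (16) to every difference of two net elements, with $\delta'=\delta/((t+1)^3|\mathcal C|^2)$. The total failure probability, over all $t$ and $B$, is at most $\delta$. Since $\det\Lambda_t\le(t+1)^d$, each resulting norm bound is $O(d\sqrt{L_t})\|h\|_\infty$.

Any difference $h$ of class members is within $2t^{-2}$ of a net difference. The substitution changes the norm in (16) by at most $4/t$. Finally, the last term of (3) contributes at most $\sqrt d\|h\|_\infty$. ∎

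Set $C=24C_0$, work on the event of Lemma 5, and fix a call. Define

$$\eta=\frac{2C_0d}{\kappa_t},\qquad g_n=g(\cdot,w^n),\qquad h_n=g_n-g_{n-1},\qquad\Delta_n=\|h_n\|_\infty+\frac1t.$$

In both theorems, $\eta\le1/12$ and $\alpha\ge(B+1)\kappa_t$.

**Lemma 6** (One step). *Every iterate satisfies $f(\cdot,w^n)\le J^\star$. For $n\ge1$ and every state $s$,*

$$\min\{0,\min_aP_{s,a}h_n\}-\eta\Delta_n\le h_{n+1}(s)\le\max\{0,\max_aP_{s,a}h_n\}+\eta\Delta_n,\tag{17}$$

$$\|w^{n+1}-w^n\|_\Lambda\le\sqrt{t+d}\,\|h_n\|_\infty+\alpha/2.\tag{18}$$

*Proof.* For any $r\in\mathbb R^t$, we have $\|\sum_\tau\phi_\tau r_\tau\|_{\Lambda^{-1}}\le\|r\|_2$. Hence $\|w^1\|_\Lambda\le\sqrt t$ and $\|w^n\|_2\le\|w^n\|_\Lambda\le\sqrt t(B+1)$, so Lemma 5 applies to all iterates.

Take $w'=0$ in that lemma. Since $\|E0\|_\Lambda=\|\theta\|_{\Lambda^{-1}}\le\sqrt d$, we get $\|Ew^n\|_\Lambda\le\eta\alpha$. The index of $(s,a)$ at $w^{n+1}$ is therefore at most

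$$c(s,a)+P_{s,a}g_n-\tfrac\alpha2\|\phi(s,a)\|_{\Lambda^{-1}}.\tag{19}$$

Optimism follows by induction from $g_0=0$ and the Bellman equation for $J^\star$.

Next we use an observation of Vial et al. (2021). If some action at $s$ has $\|\phi(s,a)\|_{\Lambda^{-1}}>2(B+1)/\alpha$, then (19) is negative. So $g_n(s)=0$ for every $n$, and (17) holds. For the other states, write

$$w^{n+1}-w^n=\sum_{s'}\mu(s')h_n(s')+(Ew^n-Ew^{n-1}).$$

By Lemma 5, the index of each $(s,a)$ changes by $P_{s,a}h_n$, up to an error of at most $\eta\Delta_n$. Minimizing and clipping give (17).

In the same decomposition, the first term has squared $\Lambda$-norm at most $(d+t)\|h_n\|_\infty^2$, by Assumption 2. The second has $\Lambda$-norm at most $2\eta\alpha\le\alpha/2$. This proves (18). ∎

### D.2 Proof of Theorem 4

If $t\le d^2$, then $\|w^1\|_\Lambda\le\sqrt t\le\alpha$ and the oracle returns immediately. Otherwise, let $N=\lceil t^{1/4}/\sqrt d\rceil\le2t^{1/4}/\sqrt d$ and $V=\sum_{n\le N}\Delta_n$. Since $\eta=1/(12\sqrt d\,t^{1/4})$, we have $3dN\eta\le1/2$.

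As $h_1\ge0$, the left side of (17) gives $h_n\ge-\eta V$ for all $n\le N$. For every pair $(s,a)$, telescoping then gives

$$\sum_{n\le N}|P_{s,a}h_n|\le P_{s,a}g_N+2N\eta V\le B+2N\eta V.\tag{20}$$

Choose at most $d$ pairs $(s_i,a_i)$ whose features form a maximum-volume basis of the span of all features. By Cramer's rule, every feature is a combination of these with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008), and Vial et al. (2021) use the same basis for the exact iteration. By linearity, $|P_{s,a}h_n|\le\sum_i|P_{s_i,a_i}h_n|$ for all $(s,a)$. So (17) gives

$$\|h_{n+1}\|_\infty\le\sum_i|P_{s_i,a_i}h_n|+\eta\Delta_n.$$

Summing over $n<N$ and using (20),

$$V\le B+N/t+d(B+2N\eta V)+\eta V\le(d+1)(B+1)+V/2.$$

Thus $V\le3d(B+1)$, and some $n\le N$ has $\|h_n\|_\infty\le3d^{3/2}(B+1)t^{-1/4}$. By (18),

$$\|w^{n+1}-w^n\|_\Lambda\le3\sqrt2\,d^{3/2}t^{1/4}(B+1)+\alpha/2\le\alpha.$$

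The oracle therefore stops within $N+1$ backups, and its output is an OAFP by Lemma 6. Fact 1 with $\lambda=1/4$ and $\Psi=2Cd^{3/2}$ completes the proof. ∎

### D.3 Proof of Theorem 5

Let $\tau(s)\le H$ be the largest expected time to the goal from $s$ over stationary policies. All such policies are proper, so $\tau$ satisfies the Bellman equation $\tau(s)=1+\max_aP_{s,a}\tau$ outside the goal (Bertsekas and Tsitsiklis, 1991).

Let $\rho_n=\max_{s\ne\text{goal}}|h_n(s)|/\tau(s)$, so $\rho_1\le B$. Since $\eta=1/(12H)$, (17) gives

$$|h_{n+1}(s)|\le(\tau(s)-1)\rho_n+\eta(H\rho_n+1/t)\le(\tau(s)-\tfrac12)\rho_n+\eta/t.$$

Hence $\rho_{n+1}\le(1-\frac1{2H})\rho_n+\eta/t$. For $n=1+\lceil H\log t\rceil$, this yields $\rho_n\le B/\sqrt t+1/t$, and so $\|h_n\|_\infty\le H(B+1)/\sqrt t$. By (18),

$$\|w^{n+1}-w^n\|_\Lambda\le\sqrt{1+d}\,H(B+1)+\alpha/2\le\alpha.$$

The output is an OAFP by Lemma 6. Fact 1 with $\lambda=0$ and $\Psi=2CdH$ completes the proof. ∎
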